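# How Many Coupled Inputs Make Muon Optimal? The Reach of Radial Fragility

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu proved that, in the isotropic curvature model, an atomless input radius destroys the exact optimality of Muon's polar update unless the gradient spectrum is flat, and that a worst case over the whole sphere restores it. We determine how far the first result extends and how much of the second construction is needed. We allow the curvature term to be any average of convex costs, each depending on the update through $k$ inputs, with no isotropy assumption. Let $k^\star$ be the least $k$ for which such a model, with an atomless radius, makes a polar step of fixed length optimal for all gradients with singular values $\sigma_1,\dots,\sigma_n$. With $\Delta=n-(\sum_i\sqrt{\sigma_i})^2/\sum_i\sigma_i$, we prove for every dimension and spectrum that
$$\Delta-\tfrac12\;\le\;k^\star\;\le\;\Delta+2\sqrt{\Delta(1-\Delta/n)}+C\log(2+\Delta).$$
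Examples attain the lower bound up to an additive constant and the upper bound up to its logarithmic term. Far below the threshold, a radial atom helps only at an exponentially steep kink. The extremal model takes the worst direction in a random $k$-dimensional subspace, and its cases $k=1$ and $k=n$ are Xu's two models.

## 1 Introduction

Muon [8] updates a weight matrix along an approximation of the polar factor $P$ of its momentum-averaged gradient $G=PS\in\mathbb R^{m\times n}$. This is the steepest-descent direction for the operator norm [5]. Su [11] asked whether it can instead be derived from an average of per-example curvature costs. In his isotropic curvature model (ICM), the polar update is optimal when the curvature profile $H$ has a sufficiently large kink.

Xu [13] introduced the random-radius version (RR-ICM),
$$J_R(Q;G)=-\langle G,Q\rangle+\mathbb E\,H(R\|Q\zeta\|_2),\qquad \zeta\sim\operatorname{Unif}(\mathbb S^{n-1}).$$
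Xu showed that if $R$ is atomless, a step $cP$ with $c>0$ can be optimal only when $S$ is scalar. If the average over $\zeta$ is replaced by a supremum over all laws on the sphere, every nonzero minimizer is polar. The amount of directional robustness needed for a given range of spectra was left open.

The strongest subsequent results we know are Zeng's [14]. For a fixed radius and zero left slope, Zeng determines the required right slope at the kink up to universal factors. Zeng also shows that Gaussian inputs leave a positive limiting gain gap for nonuniform block spectra.

In these averaged models, each cost sees the update through a single vector. The loss of a sequence, or of a contrastive group, depends on several outputs of the same layer at once.

> **Question 1: The reach of rigidity.** Which spectra admit exact polar optimality under an atomless radius when each cost is an arbitrary convex function of $k$ outputs?

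We show that one model is extremal in this class. It charges the largest displacement within a random $k$-dimensional subspace, so it lies between Xu's averaged and minimax models.

> **Question 2: The required amount of coupling.** For a prescribed spectrum, how large must $k$ be?

The answer is governed by an effective rank and its defect,
$$r(\sigma)=\frac{\big(\sum_i\sqrt{\sigma_i}\big)^2}{\sum_i\sigma_i},\qquad \Delta(\sigma)=n-r(\sigma).$$

The underlying problem concerns the expected extreme eigenvalue of a matrix compressed to a random subspace. Belinschi, Collins and Nechita [4] computed its large-dimensional limit, in the complex case, for matrices with finitely many eigenvalues of macroscopic multiplicity. They also studied the associated convex body. We claim no novelty for that limit. Bandeira, Cipolloni, Schröder and van Handel [2] give two-sided edge bounds for general Gaussian matrices that are sharp to leading order. Our estimate holds for every spectrum and identifies the sharp worst-case second-order term.

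Our lower bound uses Gordon's comparison theorem [7]. The upper bound uses a potential related to the barrier of Batson, Spielman and Srivastava [3], in the trace-square-root form of [1]. Following a barrier in expectation is an idea of [10], and following one through successive compressions appears in [9]. The new ingredient is a sharp second-order bound for one random hyperplane (Lemma 2).

**Contributions.**

1. **An extremal model.** We characterize the spectra supported by arbitrary $k$-input models with an atomless radius. The admissibility formula behind this contains both of Xu's formulas.
2. **A lower bound.** Every such model needs $k\ge\Delta-\frac12$. With radial atoms, saving a fixed fraction of $n$ inputs requires a slope exponential in $n$.
3. **A matching construction.** It suffices to couple $\Delta+2\sqrt{\Delta(1-\Delta/n)}+O(\log(2+\Delta))$ inputs, and the coefficient $2$ cannot be lowered.
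4. **A condition-number law.** Supporting all spectra of condition number at most $\kappa$ takes asymptotically the fraction $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ of the width.

**Organization.** Section 2 defines the models. Section 3 answers Question 1 and Section 4 answers Question 2. Section 5 contains the proofs, and Section 6 discusses scope.

## 2 Curvature Models with Coupled Inputs

For a subspace $L\subseteq\mathbb R^n$, let $A|_L$ denote the compression of a symmetric matrix $A$ to $L$, and put
$$\|Q\|_L=\max\{\|Qx\|_2:x\in L,\ \|x\|_2=1\}.$$
Throughout, $L_k$ is a Haar-distributed $k$-dimensional subspace.

### 2.1 Why Two Inputs Are Not One

Take $m=n=3$, $G=\operatorname{diag}(4,1,1)$, and any radial law with $\mathbb ER^2=1$. Consider
$$J(Q)=-\langle G,Q\rangle+\mathbb E\big(R\|Q\|_{L_2}\big)^2 .$$
Let $x$ be the normalized projection of the first coordinate vector onto $L_2$. Then $\mathbb Ex_1^2=2/3$, and symmetry gives $\mathbb E xx^\top=G/6$. Since $\|Q\|_{L_2}\ge\|Qx\|_2$,
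$$J(Q)\ge\tfrac16\big\|(Q-3I)G^{1/2}\big\|_F^2-9,\qquad J(3I)=-9 .$$
The polar step $3I$ is therefore the unique minimizer, even when $R$ is atomless. The cost is nonsmooth where two singular values of $Q$ on $L_2$ coincide, and a common random radius preserves that tie.

### 2.2 Formulation and Assumptions

Let $m\ge n\ge2$ and $1\le k\le n$. A **$k$-input model** is an objective
$$J(Q;G)=-\langle G,Q\rangle+\Phi(Q),\qquad \Phi(Q)=\mathbb E\,h_\xi(R\,QX_\xi).$$
Here $\xi$ is a random example, $X_\xi\in\mathbb R^{n\times k}$ holds its inputs, and $R\ge0$ is independent of $\xi$.

**Standing assumptions.** The data are jointly measurable, each $h_\xi:\mathbb R^{m\times k}\to[0,\infty)$ is convex with $h_\xi(0)=0$, and $\Phi$ is finite. Thus $h_\xi$ may be the remainder after linearization of any convex loss of $k$ outputs. Neither $X_\xi$ nor $h_\xi$ need be isotropic. Gradients have full column rank, with polar decomposition $G=PS$, and $\|G\|_*=\operatorname{tr}S$.

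A model **supports** a spectrum $\sigma\in(0,\infty)^n$ at scale $c>0$ if $cP$ minimizes $J(\cdot;G)$ for every $G$ with singular values $\sigma$. For an orthogonally invariant $\Phi$, it suffices to check one such $G$. In general, the quantifier excludes costs tailored to one gradient, such as $\operatorname{tr}(QSQ^\top)$.

The **polar profile** of the model is
$$g(t)=\mathbb E_O\,\Phi(tOP),\qquad t\ge0,$$
where $O$ is Haar on $O(m)$. It does not depend on $P$, and it is finite, convex and nondecreasing.

Let $H$ be convex and nondecreasing with $H(0)=0$, and suppose that $\overline H_R(t)=\mathbb EH(Rt)$ is finite. The **subspace model** is
$$J_{R,k}(Q;G)=-\langle G,Q\rangle+\mathbb E\,\overline H_R\big(\|Q\|_{L_k}\big).$$
It is the $k$-input model with a Haar orthonormal frame $X_\xi$ and $h_\xi=H(\|\cdot\|_{\rm op})$. Its polar profile is $\overline H_R$. It is also a minimax model, whose ambiguity set consists of the laws of unit vectors selected from $L_k$. The cases $k=1$ and $k=n$ are the RR-ICM and the Minimax RR-ICM of [13].

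## 3 Characterization of the Supported Spectra

### 3.1 Admissibility and Extremality

Let $\mathbb S^n$ denote the symmetric matrices, and $\mathcal D_n$ the positive semidefinite ones of trace one. Following [13], define
$$A(J,cP)=\{M\in\mathbb S^n:PM\in\partial\Phi(cP)\}.$$
Then $cP$ is optimal exactly when $S\in A(J,cP)$.

Let $\mathcal W_{n,k}$ and $\mathcal K_{n,k}$ be the compact convex subsets of $\mathbb S^n$ whose support functions are, respectively,
$$A\mapsto\mathbb E\,\lambda_{\max}(A|_{L_k}),\qquad A\mapsto\mathbb E\,\big(\lambda_{\max}(A|_{L_k})\big)_+ .$$
Both sets increase with $k$ and are invariant under orthogonal conjugation. Testing with $\pm I$ and with $A\preceq0$ shows that $\mathcal W_{n,k}\subseteq\mathcal D_n$.

**Theorem 1 (Admissibility and extremality).** *Let $c>0$.*

*(a) If $\alpha_-\le\alpha_+$ are the one-sided derivatives of $\overline H_R$ at $c$, then*
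$$A(J_{R,k},cP)=\alpha_-\mathcal W_{n,k}+(\alpha_+-\alpha_-)\mathcal K_{n,k}.$$

*(b) If a $k$-input model supports $\sigma$ at scale $c$, then so does the subspace model with the same $k$ and the same polar profile.*

*(c) If $R$ is atomless, the polar profile of a $k$-input model is differentiable at $c$.*

**Recovery of the two endpoints.** We have $\mathcal W_{n,1}=\{I/n\}$, and $\mathcal K_{n,1}$ is Xu's spherical zonoid. At the other end, $\mathcal W_{n,n}=\mathcal D_n$ and $\mathcal K_{n,n}=\{M\succeq0:\operatorname{tr}M\le1\}$, so part (a) gives Xu's trace slab.

### 3.2 Rigidity under Atomless Radial Laws

**Corollary 1.** *Let $G$ have singular values $\sigma$, and put $W=S/\operatorname{tr}S$. The following are equivalent.*

1. *Some $k$-input model with an atomless radius supports $\sigma$.*
2. *$W\in\mathcal W_{n,k}$.*
3. *For all $R$ and $H$, and every $c>0$ minimizing $\overline H_R(t)-t\|G\|_*$, the step $cP$ minimizes $J_{R,k}(\cdot;G)$.*

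*If these hold, $H(t)=t^2$ and $0<\mathbb ER^2<\infty$, then a polar step is the unique minimizer of $J_{R,k}(\cdot;G)$.*

Let $k^\star(\sigma)$ be the least $k$ for which these conditions hold. Xu's rigidity theorem corresponds to the fact that $k^\star(\sigma)=1$ only for flat spectra.

## 4 The Threshold for Polar Optimality

### 4.1 A Lower Bound for Every Model

**Theorem 2 (Lower bound).** *Suppose that a $k$-input model, with any radial law, supports $\sigma$ at scale $c$. Put $\Lambda=g_+'(c)/\sum_i\sigma_i$. Then $\Lambda\ge1$ and*
$$k\ \ge\ n-\tfrac12-\Big(\sqrt{r(\sigma)}+\sqrt{2\log\Lambda}\Big)^2 .$$
*If $R$ is atomless, then $\Lambda=1$, and so $k\ge\Delta(\sigma)-\frac12$.*

Rearranging gives
$$\log\Lambda\ge\frac{(\Delta-k-\frac12)_+^2}{8n}.$$
A slope ratio polynomial in $n$ therefore saves at most $O(\sqrt{n\log n})$ inputs. For the one-input spherical model, Zeng's estimate [14] is more precise.

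### 4.2 A Matching Construction

For $W\in\mathcal D_n$, write $r(W)=(\operatorname{tr}W^{1/2})^2$. This equals $r(\sigma)$ when $W=S/\operatorname{tr}S$.

**Theorem 3 (Sufficiency).** *There is an absolute constant $C_0$ with the following property. Let $1\le k<n$ and $q=k(n-k)/n$. Every $W\in\mathcal D_n$ with*
$$r(W)\ \ge\ n-k+2\sqrt q+C_0\log(2+q)$$
*belongs to $\mathcal W_{n,k}$.*

**Corollary 2 (Threshold).** *There is an absolute constant $C$ such that, for every $n$ and $\sigma$,*
$$\Delta-\tfrac12\ \le\ k^\star(\sigma)\ \le\ \Delta+2\sqrt{\Delta(1-\Delta/n)}+C\log(2+\Delta).$$

For square gradients with independent standard Gaussian entries, the quarter-circle law then gives $k^\star/n\to0.1226\ldots$ in probability.

### 4.3 Sharpness and Ranges of Spectra

Both ends of this window occur.

**Proposition 1 (Sharpness).** *Let $1\le k<n$.*

*(a) There are spectra with $k^\star\le k$ and $\Delta$ arbitrarily close to $k-1$.*

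*(b) The spectrum $\sigma=\big(\frac{k(n-1)}{n-k},1,\dots,1\big)$ satisfies*
$$k^\star=k\ge\Delta+2\sqrt{\Delta(1-\Delta/n)}-2 .$$

**Corollary 3 (Prescribed condition number).** *Fix $\kappa\ge1$. The least $k$ for which one $k$-input model with an atomless radius supports all spectra of condition number at most $\kappa$ is*
$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2}n+O_\kappa(\sqrt n).$$
*Supporting all spectra requires $k=n$.*

## 5 Proofs

### 5.1 Proofs for Section 3

**Proof of Theorem 1.** (a) Given $D\in\mathbb R^{m\times n}$, put $A=(P^\top D+D^\top P)/2$. Every symmetric $A$ arises in this way, and $\langle PM,D\rangle=\langle M,A\rangle$ for symmetric $M$. Expanding $\|(cP+\varepsilon D)x\|_2^2$ gives, uniformly in $L$ as $\varepsilon\downarrow0$,
$$\|cP+\varepsilon D\|_L=c+\varepsilon\lambda_{\max}(A|_L)+O(\varepsilon^2).$$
Write $\lambda=\lambda_{\max}(A|_{L_k})$. By bounded convergence, the directional derivative of the curvature term is $\mathbb E[\alpha_-\lambda+(\alpha_+-\alpha_-)\lambda_+]$. Hence $M$ is admissible if and only if
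$$\langle M,A\rangle\le\alpha_-\mathbb E\lambda+(\alpha_+-\alpha_-)\mathbb E\lambda_+\qquad\text{for all }A\in\mathbb S^n. \tag{1}$$
Since $\alpha_-\ge0$, the right side is the support function of the stated sum.

(b) Fix $G=PS$ with singular values $\sigma$. For orthogonal $O_1,O_2$, the matrix $O_1GO_2$ has polar factor $O_1PO_2$. The hypothesis gives, for every $Q$,
$$\Phi(O_1QO_2)-\Phi(cO_1PO_2)\ge\langle G,Q-cP\rangle .$$
Average over independent Haar matrices $O_1,O_2$. The second term becomes $g(c)$, so it suffices to prove
$$\mathbb E\,\Phi(O_1QO_2)\le\mathbb E\,g\big(\|Q\|_{L_k}\big). \tag{2}$$

Put $\tilde h_\xi(Y)=\mathbb E_{O_1}h_\xi(O_1Y)$. If $Y^\top Y\preceq Z^\top Z$, then $Y=TZ$ for a contraction $T$ of $\mathbb R^m$. By the singular value decomposition, $T$ is a convex combination of orthogonal matrices. Convexity and left invariance then give $\tilde h_\xi(Y)\le\tilde h_\xi(Z)$.

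Extend the column space of $X_\xi$ measurably to a $k$-dimensional space $F_\xi$, and put $L=O_2F_\xi$. Then $L$ is Haar and independent of $(\xi,R)$. For all $y\in\mathbb R^k$,
$$\|QO_2X_\xi y\|_2\le\|Q\|_L\,\|PX_\xi y\|_2 .$$
It follows that $\tilde h_\xi(RQO_2X_\xi)\le\tilde h_\xi(R\|Q\|_LPX_\xi)$. Conditional on $L$, the right side has mean $g(\|Q\|_L)$. This proves (2).

(c) We have $g(t)=\mathbb E\varphi_\xi(Rt)$, where $\varphi_\xi(t)=\tilde h_\xi(tPX_\xi)$ is finite and convex. For $0<\varepsilon<c$, the quotient
$$\varepsilon^{-1}\big[\varphi_\xi(R(c+\varepsilon))+\varphi_\xi(R(c-\varepsilon))-2\varphi_\xi(Rc)\big]$$
is nonnegative and integrable, and it decreases as $\varepsilon\downarrow0$. Its limit is zero unless $Rc$ is one of the countably many kinks of $\varphi_\xi$. That event has probability zero, because $R$ is atomless and independent of $\xi$. Dominated convergence gives $g_+'(c)=g_-'(c)$. ∎

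**Proof of Corollary 1.** Under condition 1, Theorem 1 gives $S\in g'(c)\mathcal W_{n,k}$. Taking traces gives condition 2.

Assume condition 2, and let $c$ be as in condition 3. Then $\alpha_-\le\operatorname{tr}S\le\alpha_+$. The convex set $\mathcal K_{n,k}$ contains $0$ and $\mathcal W_{n,k}$, so
$$S=\alpha_-W+(\operatorname{tr}S-\alpha_-)W$$
is admissible. Condition 3 implies condition 1 by taking $H(t)=t^2$ and $R$ uniform on $[1,2]$.

For uniqueness, condition 2 gives $\mathbb E\|Q\|_{L_k}^2\ge\langle W,Q^\top Q\rangle$, with equality on the polar ray. The resulting lower bound for $J_{R,k}$ is a strictly convex quadratic, minimized at $(\operatorname{tr}S)P/(2\mathbb ER^2)$. ∎

### 5.2 Proofs for Section 4.1

We use two standard Gaussian facts. Let $\Gamma\in\mathbb R^{d\times n}$, $\gamma\in\mathbb R$, $z\in\mathbb R^d$ and $z'\in\mathbb R^n$ have independent standard normal entries.

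*Gordon's comparison* [7, Lemma 3.1]; see also [12]. If $x,y$ range over compact sets and $\psi$ is continuous, then
$$\min_x\max_y\{y^\top\Gamma x+\gamma\|x\|_2\|y\|_2+\psi(x,y)\}$$
stochastically dominates
$$\min_x\max_y\{\|x\|_2\,z^\top y+\|y\|_2\,z'^\top x+\psi(x,y)\}.$$

*Concentration* [6, Theorem 5.5]. If $F$ is an $a$-Lipschitz function of $\Gamma$ in Frobenius norm, then $\mathbb Ee^{\theta(\mathbb EF-F)}\le e^{a^2\theta^2/2}$ for all $\theta$.

**Lemma 1.** *Let $B\succ0$, $d\ge1$, and*
$$F=\min_{\|x\|_2=1}\{x^\top Bx+2\|\Gamma x\|_2\}.$$
*Then $\mathbb EF\ge2\sqrt{d-1/2}-\operatorname{tr}B^{-1}$.*

**Proof.** Apply Gordon's comparison with $\|x\|_2=1$, $\|y\|_2=2$ and $\psi=x^\top Bx$. The first variable is $F+2\gamma$. Completing the square shows that the second is at least $2\|z\|_2-z'^\top B^{-1}z'$. Thus $\mathbb EF\ge2\bar\chi_d-\operatorname{tr}B^{-1}$, where $\bar\chi_d=\mathbb E\|z\|_2$.

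The ratio $\bar\chi_d^2/(d-\frac12)$ tends to $1$. It decreases under $d\mapsto d+2$, because $\bar\chi_{d+2}=\bar\chi_d(d+1)/d$ and $(d+1)^2(d-\frac12)=d^2(d+\frac32)-\frac12$. Hence it is always at least $1$. ∎

**Proof of Theorem 2.** By Theorem 1(b), inequality (1) holds with $M=S$ and $\alpha_\pm=g_\pm'(c)$. Taking $A=\pm I$ gives $\alpha_-\le\operatorname{tr}S\le\alpha_+$. Thus $\Lambda\ge1$, with equality for atomless $R$ by Theorem 1(c). Inequality (1) also gives, for $W=S/\operatorname{tr}S$,
$$\langle W,A\rangle\le\Lambda\,\mathbb E\big(\lambda_{\max}(A|_{L_k})\big)_+ . \tag{3}$$

The case $k=n$ is trivial, so let $d=n-k\ge1$ and realize $L_k=\ker\Gamma$. Put $B=W^{-1/2}$ and $\rho=\sqrt{r(\sigma)}$. Then $\langle W,B\rangle=\operatorname{tr}B^{-1}=\rho$.

The variable $F$ of Lemma 1 is $2$-Lipschitz and satisfies $F\le\lambda_{\min}(B|_{L_k})$. Use (3) with $A=bI-B$, together with $x_+\le e^{\theta x-1}/\theta$ for $\theta>0$:
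$$b-\rho\le\Lambda\,\mathbb E(b-F)_+\le\frac\Lambda\theta\exp\big(\theta b-1-\theta\,\mathbb EF+2\theta^2\big).$$
For $b=\mathbb EF-2\theta+(1-\log\Lambda)/\theta$, the right side equals $1/\theta$. Therefore
$$\rho\ge\mathbb EF-2\theta-\frac{\log\Lambda}{\theta}.$$
Optimizing over $\theta$ and applying Lemma 1 gives $\rho+\sqrt{2\log\Lambda}\ge\sqrt{d-1/2}$. ∎

### 5.3 Proofs for Section 4.2

For a symmetric $B$ on an $N$-dimensional space and $1\le t\le N$, define
$$f_t(B)=\min\{\langle B,W\rangle:W\in\mathcal D_N,\ r(W)\ge t\}.$$
This potential is at least $\lambda_{\min}(B)$, is nondecreasing in $t$, and is $1$-Lipschitz in operator norm. Also $f_t(aB+bI)=af_t(B)+b$ for $a>0$. We show that passing to a random hyperplane costs only slightly more than one unit of $t$.

**Lemma 2 (One random hyperplane).** *There is an absolute constant $K\ge100$ with the following property. Let $K^2\le t<N$, $\eta=1-t/N$, and $u\sim\mathcal N(0,I_N)$. If*
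$$1\le t'\le t-1-\frac{\eta\,(\sqrt\eta+N^{-1/2})}{\sqrt t}\Big(1+\frac K{\sqrt t}\Big),$$
*then $\mathbb Ef_{t'}(B|_{u^\perp})\le f_t(B)$ for every symmetric $B$.*

**Proof.** Put $\rho=\sqrt t$ and $\mu=1/\rho$. All implied constants are absolute. They use only $\rho\ge K\ge100$ and do not depend on $K$.

*Step 1: normalize.* By continuity, assume that the least eigenvalue of $B$ is simple. For $x<\lambda_{\min}(B)$, consider $(B-xI)^{-1}/\|(B-xI)^{-1}\|_F$. Its trace tends to $\sqrt N$ as $x\to-\infty$ and to $1$ as $x\uparrow\lambda_{\min}(B)$, so it takes the value $\rho$. After a positive affine change of $B$ and a rotation, we may assume
$$B=V^{-1},\qquad V=\operatorname{diag}(v_1\ge\dots\ge v_N>0),\qquad \sum_iv_i^2=1,\qquad \sum_iv_i=\rho .$$
Cauchy–Schwarz gives $r(W)\le\langle V^{-1},W\rangle\operatorname{tr}V$. Hence $f_t(B)\ge\rho$.

Define
$$\omega=\sum_iv_i(v_i-\mu)^2=\min_x\sum_iv_i(v_i-x)^2 .$$
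It is positive because $t<N$. Since $\sum_i(v_i-\rho/N)^2=\eta$, we have $\omega\le v_1\eta\le1$ and $v_1\le\sqrt\eta+N^{-1/2}$. By monotonicity in $t'$, it suffices to prove $\mathbb Ef_{t'}(B|_{u^\perp})\le\rho$ for
$$t'=t-1-\ell,\qquad \ell=\frac\omega\rho\Big(1+\frac K\rho\Big)\le\frac{2\omega}\rho .$$

*Step 2: compute the compressed inverse.* Put
$$a=\sum_iv_iu_i^2,\qquad \pi_i=\frac{v_iu_i^2}a,\qquad U=V-\frac{Vuu^\top V}a .$$
Then $0\preceq U\preceq V$, $Uu=0$ and $UBU=U$. Write $M_j=\operatorname{tr}U^j$ and $p_j=\sum_i\pi_iv_i^j$. Expanding the rank-one update gives
$$M_1=\rho-p_1,\qquad M_2=1-2p_2+p_1^2,\qquad M_3=\operatorname{tr}V^3-3p_3+3p_1p_2-p_1^3 .$$
In particular, $M_1\ge\rho-1$. Also $0<M_2\le1$.

Let $\delta,s,\tau$ denote $\sum_i\pi_i(v_i-\mu)^j$ for $j=1,2,3$, respectively. They satisfy $\delta^2\le s\le1$ and $|\tau|\le s$. Substitution gives
$$\begin{aligned}
M_1^2-(t-1)M_2&=2(t-1)s-(t-2)\delta^2,\\
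M_2-\mu M_1&=\delta^2-\mu\delta-2s,\\
M_3-2\mu M_2+\mu^2M_1&=\omega+\mu\delta^2-2\mu s+3\delta s-\delta^3-3\tau .
\end{aligned}$$
Set
$$z=\frac{\rho s}\omega,\qquad D=M_1^2-t'M_2,\qquad \omega'=M_3-\frac{M_2^2}{M_1}.$$
The first identity gives
$$0\le D\le2ts+\ell\le2\rho\omega(z+\rho^{-2}). \tag{4}$$
Next,
$$\omega'=M_3-2\mu M_2+\mu^2M_1-\frac{(M_2-\mu M_1)^2}{M_1}.$$
The other two identities therefore give
$$\omega'\ge\omega-10s-\frac{16s}{M_1}\ge\omega\Big(1-\frac{11z}\rho\Big). \tag{5}$$

*Step 3: use two test matrices.* Put $Z=f_{t'}(B|_{u^\perp})-t'/M_1$.

The density matrix $U^2/M_2$ is supported on $u^\perp$ and is feasible by (4). Its cost is $M_1/M_2$, so
$$Z\le\frac D{M_1M_2}. \tag{6}$$

When $\omega'>0$, put $\theta=\sqrt{t'}/M_1$ and
$$T_\beta=\theta U+\beta\Big(U^2-\frac{M_2}{M_1}U\Big),\qquad\beta\ge0 .$$
Using $UBU=U$, we find
$$\operatorname{tr}T_\beta=\sqrt{t'},\qquad \langle B,T_\beta^2\rangle=\frac{t'}{M_1}+\beta^2\omega',\qquad \operatorname{tr}T_\beta^2\ge1-\frac D{M_1^2}+2\theta\beta\omega' .$$
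The last inequality is an equality at $\beta=0$. Hence $\operatorname{tr}T_\beta^2=1$ for some $0\le\beta\le D/(2\theta\omega'M_1^2)$. The matrix $T_\beta^2$ is then feasible, since $\operatorname{tr}|T_\beta|\ge\operatorname{tr}T_\beta$. Therefore
$$Z\le\frac{D^2}{4t'M_1^2\omega'}. \tag{7}$$

On $\{z\le\rho/22\}$, inequality (5) gives $\omega'>0$ and $1/\omega'\le(1+22z/\rho)/\omega$. There we use (4), (7) and $t'M_1^2\ge(\rho^2-2)(\rho-1)^2$. On $\{z>\rho/22\}$, inequalities (4) and (6) give $Z\le O(\omega z/M_2)$, and $1\le(22z/\rho)^5$. Combining the two cases,
$$Z\le\frac{\omega z^2}{\rho^2}+O\!\left(\frac{\omega(1+z^3)}{\rho^3}+\frac{\omega z^6}{\rho^5M_2}\right). \tag{8}$$

*Step 4: bound the moments.* Since $0<v_i\le1$, concavity of the logarithm gives
$$\mathbb Ee^{-xa}=\prod_i(1+2xv_i)^{-1/2}\le(1+2x)^{-\rho/2},\qquad x\ge0 .$$
Integrating against $x^{j-1}/(j-1)!$ yields
$$\mathbb Ea^{-j}\le\prod_{i=1}^j(\rho-2i)^{-1},\qquad 1\le j\le12. \tag{9}$$

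We have $z=\rho y/a$, where $y=\omega^{-1}\sum_iv_i(v_i-\mu)^2u_i^2$ is a convex combination of the $u_i^2$. Jensen's inequality gives $\mathbb Ey^j\le(2j-1)!!$. By Harris's inequality [6, Theorem 2.15], an increasing and a decreasing function of independent variables are nonpositively correlated. Applied to the variables $u_i^2$, this gives $\mathbb E[y^ja^{-j}]\le\mathbb Ey^j\,\mathbb Ea^{-j}$. Thus
$$\mathbb Ez^2\le3+O(1/\rho),\qquad \mathbb Ez^{12}=O(1).$$

Next, $1=\sum_iv_i^2\le v_1\rho$. With $a_*=a-v_1u_1^2$, we have $M_2\ge U_{11}^2=(v_1a_*/a)^2$. Hence
$$M_2^{-2}\le\rho^4(1+u_1^2/a_*)^4 .$$
The variable $a_*$ is independent of $u_1$ and satisfies (9) with $\rho-1$ in place of $\rho$. So $\mathbb EM_2^{-2}=O(\rho^4)$, and Cauchy–Schwarz gives $\mathbb E[z^6/M_2]=O(\rho^2)$. By (8),
$$\mathbb EZ\le\frac{3\omega}{\rho^2}+O\Big(\frac\omega{\rho^3}\Big). \tag{10}$$

*Step 5: compute the drift.* Because $\sum_iv_i(v_i-\mu)=0$,
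$$a\delta=\sum_iv_i(v_i-\mu)(u_i^2-1).$$
This sum of independent centered variables has variance at most $2\omega$ and fourth moment $O(\omega^2)$. Cauchy–Schwarz and (9) give $\mathbb E\delta^2=O(\omega/\rho^2)$.

Both $\delta$ and $u_i\partial_i\delta=2\pi_i(v_i-p_1)$ are bounded. Since $\mathbb E[a\delta]=0$, Gaussian integration by parts gives
$$-\rho\,\mathbb E\delta=\mathbb E[(a-\rho)\delta]=\sum_iv_i\,\mathbb E[u_i\partial_i\delta]=2\,\mathbb E[s-\delta^2].$$
Cauchy–Schwarz also gives $\mathbb E[u_i^2/a]\ge1/\mathbb E[u_i^2a]=1/(\rho+2v_i)$. Hence $\mathbb Es\ge\omega/(\rho+2)$, and
$$\mathbb E\delta\le-\frac{2\omega}{\rho^2}+O\Big(\frac\omega{\rho^3}\Big).$$

Put $\rho_0=\rho-\mu=(t-1)/\rho$, so that $M_1=\rho_0-\delta$. Then
$$\frac{t'}{M_1}=\rho-\frac\ell{\rho_0}+\frac{t'}{\rho_0^2}\Big(\delta+\frac{\delta^2}{M_1}\Big),\qquad \frac{t'}{\rho_0^2}=1+O(\rho^{-2}).$$
Take expectations and add (10). For an absolute constant $C_1$,
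$$\mathbb Ef_{t'}(B|_{u^\perp})\le\rho-\frac\ell\rho-\frac{2\omega}{\rho^2}+\frac{3\omega}{\rho^2}+\frac{C_1\omega}{\rho^3}=\rho+\frac{(C_1-K)\omega}{\rho^3}.$$
Choosing $K=\max(100,C_1)$ completes the proof. ∎

**Proof of Theorem 3.** Let $d=n-k$. Define $t_0=K^2$ and, for $1\le j\le d$,
$$t_j=t_{j-1}+1+\ell_j,\qquad \ell_j=\frac{k(\sqrt k+1)}{(k+j)^{3/2}\sqrt j}\Big(1+\frac K{\sqrt j}\Big).$$
Comparison with integrals gives
$$\sum_{j=1}^d\frac{k^{3/2}}{(k+j)^{3/2}\sqrt j}\le\int_0^d\frac{k^{3/2}\,dx}{(k+x)^{3/2}\sqrt x}=2\sqrt q$$
and
$$\sum_{j=1}^d\frac k{j(k+j)}\le1+\log\frac{d(k+1)}n\le1+\log(2q).$$
Since $q\le k$, a large enough absolute $C_0$ gives
$$t_d\le d+2\sqrt q+K^2+2+2K\big(1+\log(2q)\big)<r(W)\le n .$$
Every increment is at least one, so $j\le t_j<k+j$ for all $j$. In particular, $1-t_j/(k+j)\le k/(k+j)$. Lemma 2 therefore applies with $N=k+j$, $t=t_j$ and $t'=t_{j-1}$.

Generate $\mathbb R^n=L_n\supset L_{n-1}\supset\dots\supset L_k$ by taking successive uniform hyperplanes. Applying Lemma 2 conditionally at each step gives, for every symmetric $B$,
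$$\mathbb E\lambda_{\min}(B|_{L_k})\le\mathbb Ef_{t_0}(B|_{L_k})\le f_{t_d}(B)\le\langle B,W\rangle .$$
With $A=-B$, these are the inequalities defining $\mathcal W_{n,k}$. ∎

**Proof of Corollary 2.** The lower bound is Theorem 2. For the upper bound, put
$$q_0=\Delta(1-\Delta/n),\qquad b=\log(2+q_0),\qquad k=\lceil\Delta+2\sqrt{q_0}+C'b\rceil .$$
If $k\ge n$, then $k^\star\le k$ trivially. Otherwise, since $x(n-x)/n$ is $1$-Lipschitz on $[0,n]$, we have $q\le(\sqrt{q_0}+1)^2+C'b$. Consequently,
$$2\sqrt q+C_0\log(2+q)\le2\sqrt{q_0}+2+2\sqrt{C'b}+C_0b+C_0\log(2+C').$$
Because $b\ge\log2$, a large absolute $C'$ makes the right side at most $2\sqrt{q_0}+C'b\le k-\Delta$. Theorem 3 gives $k^\star\le k$. Finally, $q_0\le\Delta$. ∎

### 5.4 Proofs for Section 4.3

If a random unit vector $x$ lies in $L_k$ almost surely, then $x^\top Ax\le\lambda_{\max}(A|_{L_k})$. Hence $\mathbb Exx^\top\in\mathcal W_{n,k}$. In the other direction, testing with a rank-one projection gives
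$$\lambda_{\max}(W)\le k/n\qquad\text{for all }W\in\mathcal W_{n,k}. \tag{11}$$

**Proof of Proposition 1.** (a) Fix a subspace $F$ of dimension $n-k+1$, with orthogonal projection $\Pi_F$. Almost surely $L_k\cap F$ is a line, and this line is uniform in $F$. Thus $\Pi_F/(n-k+1)\in\mathcal W_{n,k}$. This matrix has defect $k-1$. Its convex combinations with $I/n\in\mathcal W_{n,k}$ give the required positive spectra.

(b) Let $x$ be the normalized projection of the first coordinate vector onto $L_k$. By symmetry,
$$\mathbb Exx^\top=\operatorname{diag}\Big(\frac kn,\frac{n-k}{n(n-1)},\dots,\frac{n-k}{n(n-1)}\Big).$$
This is $\operatorname{diag}(\sigma)/\sum_i\sigma_i$, so $k^\star\le k$. Inequality (11) gives equality.

Define $\theta_j\in[0,\pi/2]$ by $\sin^2\theta_j=j/n$. Then $\sqrt{r/n}=\cos(\theta_k-\theta_1)$, so $\Delta=n\sin^2(\theta_k-\theta_1)$. The addition formula for the sine gives
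$$k=\Delta+2\sqrt{1-1/n}\,\sqrt{\Delta(1-\Delta/n)}+1-\frac{2\Delta}n .$$
Replacing $\sqrt{1-1/n}$ by $1$ changes the right side by at most $n^{-1/2}$. Also $1-2\Delta/n\ge-1$. The claim follows. ∎

**Proof of Corollary 3.** By Corollary 1, one quadratic subspace model supports every spectrum with $k^\star\le k$. The required number is therefore the maximum of $k^\star$ over the given spectra.

Scale so that $y_i=\sqrt{\sigma_i}\in[1,\sqrt\kappa]$, and let a bar denote the average over $i$. From $(y_i-1)(\sqrt\kappa-y_i)\ge0$ we get
$$(1+\sqrt\kappa)\,\bar y\ \ge\ \overline{y^2}+\sqrt\kappa\ \ge\ 2\kappa^{1/4}\big(\overline{y^2}\big)^{1/2}.$$
This is the classical Pólya–Szegő bound $r/n\ge4\sqrt\kappa/(1+\sqrt\kappa)^2$. Equality holds when a fraction $1/(1+\sqrt\kappa)$ of the $y_i$ equal $\sqrt\kappa$ and the others equal $1$. Rounding the multiplicities changes $r$ by $O_\kappa(1)$. Corollary 2 now gives the first statement, and (11) gives the second. ∎

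## 6 Discussion and Conclusion

Xu's obstruction extends well beyond one input and beyond isotropy. Under an atomless radius, no average of convex costs supports a spectrum if each cost couples fewer than $\Delta-\frac12$ inputs. The obstruction ends shortly above $\Delta$, where a quadratic subspace model makes the polar step the unique minimizer for every radial law with finite positive second moment. Coupling all $n$ inputs is needed to support all spectra at once. For a bounded condition number, a fixed fraction of the width suffices.

**Scope and future directions.** These results concern exact optimality in a convex one-step surrogate. The inputs of an example share the factor $R$, and the definition of support uses one step length for all gradients with the same singular values. The subspace model shows what coupling can achieve, and we do not claim that trained networks have this curvature. When an example couples at least $n$ inputs, the lower bound imposes no restriction.

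The constant $C_0$ is not optimized, so Theorem 3 is informative only for large $k$. We have not determined whether its logarithmic term can be removed. It could be removed if the one-spike spectrum of Proposition 1(b) has the smallest defect on the relative boundary of $\mathcal W_{n,k}$.
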